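# Sharp Regret Bounds for Nonparametric Gaussian Mixture Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Urteaga and Wiggins combine Thompson sampling with per-arm Dirichlet process Gaussian mixtures, and state an asymptotic regret bound of order $K\sqrt T\log^\kappa T$ for $K$ arms and regular reward densities. We keep their prior, with fixed hyperparameters, and prove three sharper frequentist results. Let $\alpha$ be the inverse-gamma shape of the base measure. Without contexts, exact posterior sampling has regret $O(\sqrt{KT\log K}+KT^{1/(2\alpha+1)})$ at every horizon, uniformly over reward laws with a bounded moment of sufficiently high order. No density is required, and for $\alpha\ge1/2$ the dependence on $T$ is minimax optimal. On each such bandit, regret is asymptotic to an explicit multiple of $T^{1/(2\alpha+1)}$. With i.i.d. contexts satisfying a small-ball condition, Gaussian mixture rewards and $\alpha<3/4$, the same rate holds as an upper bound up to logarithms. The last two results also cover the original algorithm. They improve on $\sqrt T$ by a power of $T$ when $\alpha>1/2$, and show that the original bound fails when $\alpha<1/2$.

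## 1 Introduction

A multi-armed bandit agent must learn unknown reward distributions while collecting rewards from them. Thompson sampling (TS) does so by acting greedily on a posterior draw [Thompson, 1933], which requires a reward model. To avoid choosing a parametric one, Urteaga and Wiggins [2022] give each arm a Dirichlet process (DP) mixture of Gaussian regressions. Their Theorem 3.2 states that, for sufficiently regular reward densities,

$$R_T=O\big(K\sqrt T\log^\kappa T\big)\quad\text{as }T\to\infty. \tag{1}$$

This statement leaves open the finite-horizon behavior, the correct dependence on $K$ and $T$, and the case of rewards outside the mixture model. Its proof also has a gap. Equation (72) of that paper bounds the total variation distance between a point mass and a posterior by $O(t^{-1/2})$, but this distance equals one whenever the posterior has no atoms. We therefore analyze the sampled mean directly, and do not use (1).

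Our contributions are the following.

1. **A finite-time worst-case bound.** Without contexts and for $\alpha>1/2$, the leading term of (1) improves to $\sqrt{KT\log K}$. The bound is uniform over a moment class containing discrete, skewed and arbitrarily low-variance rewards (Theorem 3.2).
2. **The exact asymptotic regret.** On each bandit in that class, $R_T/T^{1/(2\alpha+1)}$ converges to an explicit constant (Theorem 3.3).
3. **A contextual bound below $\sqrt T$.** For i.i.d. contexts satisfying a small-ball condition and $1/2<\alpha<3/4$, regret is at most $T^{1/(2\alpha+1)}$ up to logarithms (Theorem 3.4).

None of these results uses variance inflation, forced pulls or knowledge of the horizon.

Section 2 reviews earlier work. Section 3 defines the policies and states a key lemma and the theorems. Section 4 compares the guarantees and describes their limits, and Section 5 concludes. All proofs are in the Appendix.

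## 2 Background

### 2.1 Multi-armed bandits and Thompson sampling

**Bandits and regret.** In round $t$, the agent sees a context $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, chooses $A_t\in\{1,\dots,K\}$, $K\ge2$, and receives a reward with conditional mean $x_t^\top w^*_{A_t}$. The frequentist regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a x_t^\top w_a^*-x_t^\top w^*_{A_t}\Big).$$

In the *context-free* case, $d=1$, $x_t=1$, and each arm produces an independent i.i.d. reward sequence. We then write $\mu_a=w_a^*$, $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$.

**Parametric Thompson sampling.** For $T\ge K$, every policy has regret $\Omega(\sqrt{KT})$ on some Bernoulli bandit [Auer et al., 2002]. Agrawal and Goyal [2017] show that Gaussian TS has worst-case regret of order $\sqrt{KT\log K}$, and we use their inequality for underestimation of the best arm. Jin et al. [2021] remove the logarithm by clipping the draws. Honda and Takemura [2014] show that the prior on an unknown variance can decide whether TS is optimal. Han [2026] relates pull counts to the tails of the sampling distribution. In linear bandits, TS without inflation can fail [Hamidi and Bayati, 2020].

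**Thompson sampling and Bayesian nonparametrics.** Dirichlet reweighting of observed rewards is asymptotically optimal for bounded rewards [Riou and Honda, 2020], with extensions to moment classes [Baudry et al., 2023]. For a DP placed directly on the reward law, Vashishtha and Maillard [2025] prove a *Bayesian* bound of order $\sqrt{KT\log K}$. Vashishtha and Maillard [2026] obtain instance-dependent logarithmic regret for bounded rewards, and observe that an unbounded base measure adds an exploration cost. These policies involve no latent clustering. Zhang et al. [2026] give a total-variation argument for sublinear regret with DP mixtures of Gaussian processes. We know of no earlier minimax-rate frequentist bound, or exact regret asymptotics, for a DP mixture posterior.

### 2.2 Bayesian nonparametric mixture models

**Dirichlet processes.** A draw $G\sim\mathrm{DP}(\gamma,G_0)$ has i.i.d. atoms from $G_0$ and independent $\mathrm{Beta}(1,\gamma)$ stick-breaking fractions [Sethuraman, 1994]. Given a sample $\varphi_1,\dots,\varphi_n$ from $G$, its law is Dirichlet with parameter measure $\gamma G_0+\sum_i\delta_{\varphi_i}$ [Ferguson, 1973]. Ties partition the sample. A given partition into $J$ clusters of sizes $n_k$ has probability [Antoniak, 1974]

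$$a_n\gamma^J\frac{\prod_k(n_k-1)!}{(n-1)!},\qquad a_n=\frac{(n-1)!}{\gamma(\gamma+1)\cdots(\gamma+n-1)}. \tag{2}$$

**Posterior asymptotics.** We borrow moment matching for Gaussian mixtures from Ghosal and van der Vaart [2001]. We also use the standard principle that events of very small Bayesian probability remain unlikely when the marginal likelihood is not too small [Ghosal and van der Vaart, 2017]. Ascolani [2026] bounds the posterior number of clusters for data from a finite mixture. Here we need a cruder bound that holds for arbitrary data.

## 3 Bayesian nonparametric Thompson sampling

### 3.1 Per-arm reward model and posterior

Fix $\alpha,\beta,\gamma,\lambda>0$, and put

$$\nu=2\alpha,\qquad\theta=\frac1{2\alpha+1}.$$

Following Urteaga and Wiggins [2022], the agent models each arm independently by

$$G\sim\mathrm{DP}(\gamma,G_0),\qquad Y\mid x,G\sim f_G(\cdot\mid x)=\int\mathcal N(\cdot\mid x^\top w,\sigma^2)\,dG(w,\sigma).$$

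Under $G_0$, $\sigma^2$ is inverse-gamma with parameters $(\alpha,\beta)$, and $w\mid\sigma\sim\mathcal N(0,\sigma^2I/\lambda)$. A general prior mean and covariance, common to the arms, reduce to this case by shifting rewards and linearly transforming contexts.

Consider a partition of an arm's observations $(x_i,y_i)_{i\le n}$. For cluster $k$, let

$$V_k=\Big(\lambda I+\sum_{i\in k}x_ix_i^\top\Big)^{-1},\quad m_k=V_k\sum_{i\in k}x_iy_i,\quad 2\beta_k=2\beta+\sum_{i\in k}y_i^2-m_k^\top V_k^{-1}m_k.$$

By conjugacy, the cluster parameters have the posterior representation

$$\sigma_k^2=2\beta_k/Q_k,\qquad w_k=m_k+\sigma_kV_k^{1/2}Z_k, \tag{3}$$

with independent $Q_k\sim\chi^2_{\nu+n_k}$ and $Z_k\sim\mathcal N(0,I)$.

### 3.2 Nonparametric Gaussian mixture Thompson sampling

In every round, independently for each arm, draw a partition from its posterior, draw the parameters (3), and form

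$$\tilde w=\frac{\sum_{k=1}^JE_kw_k+E_0M}{\Sigma},\qquad \Sigma=\sum_{k=0}^JE_k. \tag{4}$$

Then play an arm maximizing $x_t^\top\tilde w_a$. We consider two choices of the weights $E_k$ and the fresh component $M$.

- **Exact TS.** Independently, $E_k\sim\mathrm{Gamma}(n_k,1)$, $E_0\sim\mathrm{Gamma}(\gamma,1)$, and $M=\int w\,dG'$ with $G'\sim\mathrm{DP}(\gamma,G_0)$. Then $\tilde w$ is a posterior draw of $\int w\,dG$, so each arm is played with its posterior probability of being optimal.
- **Predictive TS.** Here $E_k=n_k$, $E_0=\gamma$, and $M$ is the location of a fresh draw from $G_0$. This is Algorithm 1 of Urteaga and Wiggins [2022], with exact inference for the partition.

We write $\Pi$ for probability over these draws given the data, and $\tilde\mu=\tilde w$ in the context-free case. The fresh component has a polynomial tail, with constant

$$\tau=\begin{cases}\gamma\,\Gamma(\nu)\,\tau_0&\text{for Exact TS},\\ \gamma^\nu\tau_0&\text{for Predictive TS},\end{cases}\qquad \tau_0=\frac{(2\beta/\lambda)^\alpha\,\Gamma(\alpha+\frac12)}{2\sqrt\pi\,\Gamma(\alpha+1)}.$$

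#### 3.2.1 Analysis without contexts

Fix $B\ge1$, which the agent need not know, and set

$$\delta=\frac1{6(\nu+2)(\nu+7)},\qquad q=\frac{2\nu+5}{\delta}.$$

Let $\mathcal P_B$ be the class of laws with $\mathbb E|Y|^q\le B^q$. Every bounded, sub-Gaussian, sub-exponential or lognormal law lies in some $\mathcal P_B$. The constants $c,C,n_0$ below depend only on $(\alpha,\beta,\gamma,\lambda,B)$.

**Posterior tails of the sampled mean.** The key lemma makes no assumption on how the data were generated.

**Lemma 3.1.** *Let $n\ge n_0$, $\max_i|y_i|\le n^\delta$ and $|\mu|\le B$. Put*

$$S^2=\sum_i(y_i-\mu)^2,\qquad D=\Sigma\,(\tilde\mu-\mu)-\sum_i(y_i-\mu),$$

*and let $s\ge\max\{S,\frac12n^{1/(\nu+2)}\}$. For both policies:*

*(a) $\Pi(|D|>u)\le Ce^{-cu^2/s^2}+Cu^{-\nu}$ for $s\le u\le n^2$.*

*(b) $\Pi(D>u)\ge cu^{-\nu}$ for $u\ge s$.*

*(c) For fixed $\epsilon>0$, $\Pi(D>n\epsilon)=(\tau+o(1))(n\epsilon)^{-\nu}$ as $n\to\infty$, uniformly in the data.*

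*For Exact TS, in addition:*

*(d) If $S\ge\frac12n^{1/(\nu+2)}$, then $\Pi(D>zS)\ge ce^{-0.6z^2}$ for all $z\ge0$.*

Part (d) comes from an analysis of variance. The sampled locations supply the within-cluster sum of squares, and the sampled weights supply the between-cluster sum. These add up to $S^2$ for every partition. Each cluster contributes only a small error, so it suffices to show that there are few clusters.

**Worst-case regret.**

**Theorem 3.2.** *For all $K\ge2$, all $T\ge1$ and all reward laws in $\mathcal P_B$, Exact TS satisfies*

$$R_T\le C\sqrt{KT\log K}+CK\,T^{1/(2\alpha+1)}.$$

For $\alpha\ge1/2$, this is at most $CK\sqrt T$ at every horizon. For $\alpha>1/2$ and $T\ge K^{(2\alpha+1)/(2\alpha-1)}$, it is within a factor $O(\sqrt{\log K})$ of the minimax lower bound.

**Exact asymptotic regret.**

**Theorem 3.3.** *For either policy and any fixed bandit with reward laws in $\mathcal P_B$,*

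$$\lim_{T\to\infty}\frac{R_T}{T^{1/(2\alpha+1)}}=\sum_{a=1}^K\big((2\alpha+1)\,\tau\,\Delta_a\big)^{1/(2\alpha+1)}.$$

In particular, (1) is false for this prior when $\alpha<1/2$, even with two Gaussian arms. For fixed $K$, the two theorems and the minimax lower bound show that the worst-case regret of Exact TS over $\mathcal P_B$ has exact order $T^{\max\{1/2,\theta\}}$.

#### 3.2.2 Analysis with contexts

**Theorem 3.4.** *Let $0<\alpha<3/4$, and fix a bandit satisfying the following conditions.*

1. *The contexts are i.i.d., $\|x_t\|\le1$, and $\mathbb P(|v^\top x_t|\le\epsilon)\le C_x\epsilon$ for some $C_x$, all unit vectors $v$ and all $\epsilon>0$.*
2. *Given the past, $x_t$ and $A_t=a$, the reward has density $f_{G_a^*}(\cdot\mid x_t)$, where $G_a^*$ has compact support in $\mathbb R^d\times(0,\infty)$.*

*Then, for either policy and some $\kappa=\kappa(d,\alpha)$,*

$$R_T=O\big(T^{1/(2\alpha+1)}\log^\kappa T\big).$$

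The first condition holds for contexts with a bounded density, with or without an added intercept. The mixtures may have infinitely many components, and arms may be tied or never optimal. The exponent cannot be lowered, because $x_t=1$ is allowed and Theorem 3.3 then applies.

## 4 Evaluation of the guarantees

### 4.1 Comparison to earlier bounds

| Result | Prior | Rewards | Guarantee |
|---|---|---|---|
| Urteaga and Wiggins [2022] | DP mixture | Regular densities | $K\sqrt T\log^\kappa T$, stated asymptotically |
| Vashishtha and Maillard [2025] | DP | Sub-Gaussian | $\sqrt{KT\log K}$, Bayesian |
| Vashishtha and Maillard [2026] | DP, bounded memory | Bounded | $\log T$, per instance |
| Theorem 3.2 | DP mixture | $\mathcal P_B$ | $\sqrt{KT\log K}+KT^\theta$, worst case |
| Theorem 3.3 | DP mixture | $\mathcal P_B$ | $T^\theta$, with exact constant |
| Theorem 3.4 | DP mixture | Contextual mixtures | $T^\theta\log^\kappa T$, per instance |

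After rescaling the contexts, the conditions of Theorem 3.4 hold for Scenarios A and B and the outlier scenario of Urteaga and Wiggins [2022].

As a numerical example, take $\alpha=\beta=\lambda=1$ and $\gamma=0.1$. Theorem 3.3 gives $R_T\sim\sum_a(0.015\,\Delta_aT)^{1/3}$ for Predictive TS. This expression is about $2.5$ for a unit gap at $T=1000$, so the polynomial growth is easy to miss at such horizons.

### 4.2 Discussion

All results assume exact posterior sampling of the partition, and do not cover a truncated Gibbs sampler. The worst-case bound is proved only for Exact TS without contexts. The moment order $q$ is large and has not been optimized. We make no claim for arbitrary context sequences, or for contextual bandits with $\alpha\ge3/4$.

Other policies attain logarithmic regret on fixed instances. Theorem 3.3 shows that no fixed normal inverse-gamma base measure allows these two policies to do so.

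## 5 Conclusion

For $\alpha\ge1/2$, exact DP Gaussian mixture Thompson sampling is minimax optimal in the horizon on context-free bandits, even when the rewards have no density. On a fixed bandit, its regret is governed by the tail of the base measure rather than by the rate of density estimation. A worst-case contextual bound and guarantees under approximate inference remain open.

## A Notation and preliminary lemmas

Positive constants $c,C$ may change from line to line. In Sections B and C they depend only on $(\alpha,\beta,\gamma,\lambda,B)$, and $n_0$ is taken large in terms of the same quantities.

**Lemma A.1.** *For either policy and any unit vector $x$, the variable $x^\top M$ is symmetric, and*

$$cu^{-\nu}\le\mathbb P(x^\top M>u)\le\mathbb P(\|M\|>u)\le Cu^{-\nu}\qquad(u\ge1).$$

*Moreover, $\mathbb P(E_0\,x^\top M>u)\sim\tau u^{-\nu}$ as $u\to\infty$.*

*Proof.* Under $G_0$, $x^\top w$ has the law of $Z\sqrt{2\beta/(\lambda Q)}$, with independent $Z\sim\mathcal N(0,1)$ and $Q\sim\chi^2_\nu$. This scaled Student variable has tail asymptotic to $\tau_0u^{-\nu}$, which settles Predictive TS.

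For Exact TS, $E_0G'$ is a gamma process with shape measure $\gamma G_0$. Splitting $x^\top w$ into positive and negative parts gives $E_0x^\top M=\xi_+-\xi_-$. The variables $\xi_\pm$ are independent, nonnegative and infinitely divisible, with common Lévy tail

$$\gamma\int_0^\infty r^{-1}e^{-r}\,G_0(x^\top w>u/r)\,dr\sim\gamma\Gamma(\nu)\tau_0u^{-\nu},$$

by dominated convergence. For a nonnegative infinitely divisible law whose Lévy tail is regularly varying with negative index, the two tails are asymptotically equal [Embrechts et al., 1979]. Hence $\mathbb P(\xi_+>u)\sim\tau u^{-\nu}$, and subtracting the independent nonnegative $\xi_-$ preserves this.

The upper bound for $M$ follows coordinatewise, since $M$ is independent of $E_0$ and $\mathbb P(E_0\ge\gamma)>0$. For the lower bound, stick-breaking gives $M=Vw+(1-V)M'$, with $V,w,M'$ independent and $M'$ distributed as $M$. It suffices that $V\ge1/2$, $x^\top w>2u$ and $x^\top M'\ge0$. ∎

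When $d=1$ and $|\mu|\le B$, put $\xi=E_0(M-\mu)$. Since $E_0$ has an exponentially bounded tail, the lemma gives

$$cu^{-\nu}\le\mathbb P(\xi>u)\le\mathbb P(|\xi|>u)\le Cu^{-\nu}\quad(u\ge1),\qquad\mathbb P(\xi>u)\sim\tau u^{-\nu}. \tag{5}$$

The next lemma is a version of the moment matching of Ghosal and van der Vaart [2001].

**Lemma A.2.** *Let $\mathcal D\subset\mathbb R^d\times(0,\infty)$ be compact and $L\ge1$. For every probability measure $H$ on $\mathcal D$, there is a probability measure $H'$ on at most $C_{\mathcal D}L^{d+1}$ points of $\operatorname{supp}H$ such that*

$$\sup_{\|x\|\le1,\ y}|f_H(y\mid x)-f_{H'}(y\mid x)|\le e^{-L}.$$

*Proof.* By Carathéodory's theorem, at most $(p+1)^{d+1}$ support points suffice to match all moments of $(w,\sigma^2)$ of total degree at most $p$. The Fourier transform of $f_H(\cdot\mid x)$ is $\int e^g\,dH$, where $g=\mathrm i\omega x^\top w-\omega^2\sigma^2/2$.

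For $|\omega|\le C_1\sqrt L$, we have $|g|\le C_2L$ and $\operatorname{Re}g\le0$. By Taylor's theorem, the two transforms differ there by at most $2(C_2L)^{p+1}/(p+1)!$. Elsewhere, both are bounded by $e^{-c\omega^2}$. Take $C_1$ large, then $p=\lceil C_3L\rceil$ with $C_3$ large, and invert the transforms. ∎

## B Posterior tails of the sampled mean

Assume the hypotheses of Lemma 3.1, and put $b=n^\delta$. Let $\bar y_k$ be the mean of cluster $k$, and let $S_k^2=\sum_{i\in k}(y_i-\bar y_k)^2$. Then

$$m_k=\frac{n_k\bar y_k}{n_k+\lambda},\qquad 2\beta_k=2\beta+S_k^2+\frac{\lambda n_k\bar y_k^2}{n_k+\lambda},\qquad S^2=\sum_k\big(S_k^2+n_k(\bar y_k-\mu)^2\big). \tag{6}$$

### B.1 The number of clusters

**Lemma B.1.** *With $J_0=Cb^6s^{2/3}$, we have $\Pi(J>J_0)\le Ce^{-cb}$.*

*Proof.* Let $h=s^{2/3}$. Call a list of atoms *regular* if all but at most $h$ of them lie in

$$\mathcal R=\{(w,\sigma):e^{-b}\le\sigma\le e^b,\ |w-\mu|\le b^2h\sigma\}.$$

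*Step 1: the posterior atoms are regular.* Given any partition, outside an event of probability $Cne^{-cb}$, every cluster has $e^{-b}\le Q_k\le n_kb$ and $|Z_k|\le\sqrt b$. By (3) and (6),

$$\frac{2\beta}{n_kb}\le\sigma_k^2\le Cnb^2e^b,\qquad\frac{|w_k-\mu|}{\sigma_k}\le C\sqrt{bn_k}\,|\bar y_k-\mu|+Cb^{3/2}.$$

At most $S^2/h^2\le h$ clusters have $\sqrt{n_k}|\bar y_k-\mu|>h$. The atoms of all other clusters lie in $\mathcal R$.

*Step 2: a small sublist fits almost as well.* For atoms $\varphi_k=(w_k,\sigma_k)$, define

$$\mathcal L(\varphi_{1:j})=\max_\pi\prod_{i=1}^n\sum_{k=1}^j\pi_k\,\mathcal N(y_i\mid w_k,\sigma_k^2),$$

where $\pi$ ranges over the simplex. Cover $\mathcal R$ by $Cb^3h$ disjoint cells $[w_0,w_0+\varsigma)\times[\varsigma,2\varsigma)$, with dyadic $\varsigma\ge e^{-b}/2$. Rescale each cell to $[0,1]\times[1,2]$ and apply Lemma A.2 with $L=3b$, keeping the atoms outside $\mathcal R$ unchanged. Any mixture on a regular list is then uniformly within $e^{-b}$ of a mixture on at most $N=\lceil Cb^5h\rceil$ of its own atoms.

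The set $\mathcal W=\{|w|\le b,\ b\le\sigma\le2b\}$ has $G_0$-mass at least $cb^{-\nu}$. Each $\varphi_0\in\mathcal W$ gives every observation density at least $c/b\ge ne^{-b}$. Adding $\varphi_0$ with weight $1/n$ therefore absorbs the error, and renormalizing costs $(1+1/n)^n\le e$. For regular lists with $j\ge N$,

$$\mathcal L(\varphi_{1:j})\le e\sum_{|I|=N}\mathcal L(\varphi_0,\varphi_I).$$

Write $\mathcal L_j$ for $\mathcal L$ evaluated at $j$ independent draws from $G_0$. Averaging over $\varphi_0\in\mathcal W$ gives

$$\mathbb E[\mathcal L_j;\text{regular}]\le Cb^\nu2^j\,\mathbb E\mathcal L_{N+1}. \tag{7}$$

*Step 3: comparison of marginal likelihoods.* We may assume $bN\le n$, since $J\le n$. Let $p(y)$ be the marginal likelihood and let $bN\le j\le n$.

A $\mathrm{Dirichlet}(n_1,\dots,n_j)$ vector with positive integer parameters summing to $n$ has all coordinates at least $1/(2n^2)$ with probability at least $1/2$. Indeed, each coordinate stochastically dominates $\mathrm{Beta}(1,n-1)$. Denoting this part of the simplex by $\Omega$, we get

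$$\frac{\prod_k(n_k-1)!}{(n-1)!}\le2\int_\Omega\prod_k\pi_k^{n_k-1}\,d\pi,\qquad\int_\Omega\prod_k\pi_k^{-1}\,d\pi\le j\log^{j-1}(2n^2).$$

The second bound uses $\prod_k\pi_k^{-1}=\sum_l\prod_{k\ne l}\pi_k^{-1}$. Insert the first bound in (2) and sum over assignments of observations to $j$ labels. Each partition into $j$ clusters has $j!$ labelings, so

$$p(y)\,\Pi(J=j,\text{regular})\le2a_n\frac{\gamma^j}{j!}\,j\log^{j-1}(2n^2)\,\mathbb E[\mathcal L_j;\text{regular}]. \tag{8}$$

In the other direction, expand the product in $\mathcal L_{N+1}$ over assignments. Multinomial probabilities are at most one, so $\prod_k\pi_k^{n_k}\le\prod_kn_k!/n!$. For a partition with $l$ clusters, this is at most $(n/\gamma)^l/a_n$ times its prior probability (2). Such a partition has at most $(N+1)^l\le n^l$ labelings. Thus

$$a_n\,\mathbb E\mathcal L_{N+1}\le(Cn^2)^{N+1}p(y). \tag{9}$$

Combining (7)–(9),

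$$\Pi(J=j,\text{regular})\le Cb^\nu j\,\frac{(2\gamma\log(2n^2))^j}{j!}\,(Cn^2)^{N+1}\le e^{-j}.$$

The last step uses $j\ge bN$, $j!\ge(j/e)^j$ and $b/\log n\to\infty$. Sum over $j$ and add the probability from Step 1. ∎

### B.2 Proof of Lemma 3.1

**Decomposition.** Condition on a partition with $J\le J_0$. By (4), $D=X+\sum_k\rho_k+\xi$, where

$$X=\sum_k(E_k-n_k)(\bar y_k-\mu)+\sum_kS_kZ_k,\qquad\rho_k=E_k(w_k-\bar y_k)-S_kZ_k.$$

The $\rho_k$ are mutually independent, and $\xi$ is independent of all the other terms.

**The remainders.** Let $r=\max\{1,\nu+0.9\}$, so that $r<\nu+1$. Put $F_k=n_k/\sqrt{Q_k(n_k+\lambda)}$ and $U_k=F_kE_k/n_k$. We claim that

$$\|U_k-1\|_r\le C/\sqrt{n_k}.$$

For $n_k\ge4r$, chi-square and gamma moments give $\|F_k\|_{2r}\le C$, $\|1-F_k^{-2}\|_{2r}\le C/\sqrt{n_k}$ and $\|E_k/n_k-1\|_r\le C/\sqrt{n_k}$. The claim follows from $|F_k-1|\le F_k|1-F_k^{-2}|$. For the finitely many smaller $n_k$, it holds because $r<\nu+n_k$ makes $\|U_k\|_r$ finite.

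Now

$$\rho_k=E_k(m_k-\bar y_k)+\sqrt{2\beta_k}\,(U_k-1)Z_k+\big(\sqrt{2\beta_k}-S_k\big)Z_k.$$

By (6), $|m_k-\bar y_k|\le\lambda b/n_k$, $\sqrt{2\beta_k}\le Cb\sqrt{n_k}$ and $|\sqrt{2\beta_k}-S_k|\le Cb$. Hence $\|\rho_k\|_r\le Cb$.

The choice of $\delta$ gives $b^{6+r}\le(2s)^{1/6}$, and so $Jb^r\le Cs^{5/6}$. Let $u\ge s/4$ and $A=6\nu+1$. Truncate each $|\rho_k|$ at $u/A$ and apply Chernoff's bound for bounded nonnegative variables:

$$\begin{aligned}\mathbb P\Big(\sum_k|\rho_k|>u\Big)&\le\sum_k\mathbb P(|\rho_k|>u/A)+\Big(\frac{e\sum_k\mathbb E|\rho_k|}{u}\Big)^A\\&\le Cu^{5/6-r}+Cu^{-A/6}\le Cu^{-\nu-1/15}.\end{aligned} \tag{10}$$

**Parts (a)–(c).** The variable $X$ is a centered Gaussian plus, for Exact TS, a sum of centered exponentials with coefficients at most $2b$ in size. Its variance is at most $S^2$. Bernstein's inequality gives

$$\mathbb P(|X|>u)\le2e^{-u^2/(4s^2)}+2e^{-u/(8b)}.$$

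Since $b\le Cs^{1/6}$, this and (10) imply

$$\mathbb P(|D-\xi|>u/2)\le Ce^{-cu^2/s^2}+Cu^{-\nu-1/15}\qquad(u\ge s). \tag{11}$$

By Lemma B.1, (11) also holds without the conditioning when $u\le n^2$. Together with (5), this proves (a).

By (11) and Lemma B.1, $\Pi(|D-\xi|\le Cs)\ge1/2$. Independence and (5) then give (b).

For (c), take $s=2b\sqrt n$. Then $\Pi(|D-\xi|>\eta n)=o(n^{-\nu})$ for each fixed $\eta>0$. Apply (5) and let $\eta\downarrow0$.

**Part (d).** Take $s=S$. For Exact TS, $X$ has variance exactly $S^2$ by (6). It is infinitely divisible, so for any $l$ it has the law of a sum of $l$ i.i.d. variables $X_1,\dots,X_l$.

The variable $X_1\sqrt l/S$ has mean zero and variance one. For $p\ge3$, its $p$th cumulant is at most $(p-1)!\,(2b\sqrt l/S)^{p-2}$ in size. It therefore converges to $\mathcal N(0,1)$ as $n\to\infty$, uniformly over the data, the partition and $l\le C\log n$.

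Choose a constant $z_0$ with $\mathbb P(\mathcal N(0,1)>z_0)\ge2e^{-0.55z_0^2}$. For $0<z\le C\sqrt{\log n}$, taking $l=\lceil z^2/z_0^2\rceil$ gives

$$\mathbb P(X>zS)\ge\mathbb P(X_1\sqrt l/S>z_0)^l\ge ce^{-0.55z^2}. \tag{12}$$

Fix $z\ge0$ and a large constant $C_1\ge1$. There are two cases.

- Suppose $e^{-0.55(z+1)^2}\ge C_1S^{-\nu}$. Then $z+1\le C\sqrt{\log n}$, since $S\le2b\sqrt n$. By (10) and (12), with probability at least $ce^{-0.55(z+1)^2}$ we have $X>(z+1)S$ and $\sum_k|\rho_k|\le S$. Also $\mathbb P(\xi>0)\ge c$ and $\Pi(J\le J_0)\ge1/2$. Thus $\Pi(D>zS)\ge ce^{-0.55(z+1)^2}$.
- Otherwise, (b) with $u=(z+1)S$ gives $\Pi(D>zS)\ge c(z+1)^{-\nu}e^{-0.55(z+1)^2}$.

Both bounds are at least $ce^{-0.6z^2}$. ∎

## C Regret without contexts

### C.1 Typical reward sequences

Fix an arm with rewards $Y_1,Y_2,\dots$, mean $\mu$ and variance $v^2\le B^2$. Let $\Pi_n$ be the law of its draw after $n$ observations, and let $H_n=1+\sum_{i\le n}(B+|Y_i|)$. For all $n\ge0$ and all data,

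$$\Pi_n(\tilde\mu>\mu)\ge cH_n^{-\nu}. \tag{13}$$

To see this, condition on the partition. Markov's inequality gives $\sum_kE_k|m_k-\mu|\le2H_n$ with probability at least $1/2$. Given the weights, $\sum_kE_k(w_k-m_k)\ge0$ with probability at least $1/2$, by symmetry. It then suffices that $\xi>2H_n$, and (5) applies.

Split the integers $n\ge n_0$ into consecutive blocks $I_m=[m,1.01m)\cap\mathbb N$. For each block, put

$$s_m=\max\{v\sqrt m,\ m^{1/(\nu+2)}\},\qquad\Xi_m=\frac1{s_m}\max_{n\in I_m}\Big|\sum_{i\le n}(Y_i-\mu)\Big|.$$

Let $\mathcal G_m$ be the event on which:

- $|Y_i|\le m^\delta$ for all $i<1.01m$;
- $\big|\sum_{i\le n}(Y_i-\mu)^2-nv^2\big|\le0.01s_m^2$ for all $n\in I_m$;
- $\Xi_m\le m^\delta$.

On $\mathcal G_m$, Lemma 3.1 applies to every $n\in I_m$ with $s=1.01s_m$. We claim that

$$\mathbb P(\mathcal G_m^c)\le Cm^{-2\nu-4},\qquad\mathbb P(\mathcal G_m,\ \Xi_m>z)\le Ce^{-0.49z^2}\quad(z\ge0). \tag{14}$$

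The first condition fails with probability at most $Cm^{1-q\delta}=Cm^{-2\nu-4}$. When it holds, we may replace $Y_i-\mu$ by $(Y_i-\mu)\mathbf 1\{|Y_i|\le m^\delta\}$. This changes the first two moments by at most $Cm^{-2}$.

Now apply the maximal form of Bernstein's inequality twice. The truncated variables have total variance at most $1.01s_m^2$, and $m^{2\delta}/s_m\to0$. This gives the bound $Ce^{-0.49z^2}$ for $z\le m^\delta$, which also controls the third condition. Their squares are at most $4m^{2\delta}$ and have total variance at most $5m^{2\delta}s_m^2$. This bounds the remaining failure probability by $2\exp(-cs_m^2/m^{2\delta})$, and proves (14).

For $0<\epsilon\le B$, define

$$u_m=\epsilon m/s_m\ge\epsilon\sqrt m/B,\qquad\mathcal T_m=\mathcal G_m\cap\{u_m\ge C_2(1+\Xi_m)\},$$

where $C_2\ge5$ is a large constant. On $\mathcal T_m$, for $n\in I_m$, the events $|\tilde\mu-\mu|\ge\epsilon$ and $\Sigma\ge n/2$ together force $|D|>n\epsilon/4\ge1.01s_m$. Also $\Pi_n(\Sigma<n/2)\le e^{-cn}\le C(n\epsilon)^{-\nu}$.

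Lemma 3.1(a) therefore bounds $\Pi_n(|\tilde\mu-\mu|\ge\epsilon)$ by $Ce^{-cu_m^2}+C(n\epsilon)^{-\nu}$. Since $n\epsilon\ge u_m\ge C_2$, on $\mathcal T_m$ we obtain

$$\Pi_n(|\tilde\mu-\mu|\ge\epsilon)\le\psi(n):=\min\big\{\tfrac12,\ Ce^{-cn\epsilon^2}+C(n\epsilon)^{-\nu}\big\}. \tag{15}$$

By (14),

$$\sum_m|I_m|\,\mathbb P(\mathcal T_m^c)\le C\epsilon^{-2}. \tag{16}$$

### C.2 Proof of Theorem 3.2

**Overestimation of a suboptimal arm.** Let $O_a$ count the pulls of arm $a$ with $\tilde\mu_a\ge\mu_a+\epsilon$, where $\epsilon=\Delta_a/2$. Each sample size is used for at most one pull. Hence (15) and (16) give, for every integer $n_1\ge1$,

$$\mathbb EO_a\le n_1+C\epsilon^{-2}+T\psi(n_1).$$

Taking $n_1=\lceil C\epsilon^{-2}\log(e+T\epsilon^2)+\epsilon^{-1}(T\epsilon)^\theta\rceil$ yields

$$\Delta_a\,\mathbb EO_a\le C\Delta_a^{-1}\log(e+T\Delta_a^2)+CT^\theta. \tag{17}$$

**Underestimation of an optimal arm.** Let arm 1 be optimal, and let $W_\epsilon$ count the rounds with $\max_a\tilde\mu_a\le\mu^*-\epsilon$. Put $p_n=\Pi_n(\tilde\mu_1>\mu^*-\epsilon)$.

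We use the argument of Agrawal and Goyal [2017]. Condition on all reward sequences and on the past, and suppose arm 1 has $n$ observations. Let $p'$ be the probability that all other draws are at most $\mu^*-\epsilon$. The round counts toward $W_\epsilon$ with probability $(1-p_n)p'$, while arm 1 is pulled with probability at least $p_np'$. Summing over rounds,

$$\mathbb E[W_\epsilon\mid\text{rewards}]\le\min\Big\{T,\ \sum_{n<T}\frac{1-p_n}{p_n}\Big\}. \tag{18}$$

We divide the terms of the sum into three groups.

*(i) Terms with $n<n_0$, or in a block where $\mathcal G_m$ fails.* Use (13), (14), Cauchy–Schwarz and $\|H_n^\nu\|_2\le C(n+1)^\nu$. Their expected sum is at most $C\sum_n(n+1)^{-2}\le C$.

*(ii) Blocks where $\mathcal T_m$ holds.* By (15), each term is at most $2\psi(n)$. Splitting at $n=\epsilon^{-1}(T\epsilon)^\theta$ bounds their sum by $C\epsilon^{-2}+C\epsilon^{-1}(T\epsilon)^\theta$.

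*(iii) Blocks where $\mathcal G_m\setminus\mathcal T_m$ holds.* Here we use $p_n\ge\Pi_n(D>\Xi_ms_m)$.

- If $s_m=v\sqrt m$, then $S^2\ge0.99s_m^2$, and Lemma 3.1(d) gives $1/p_n\le Ce^{0.61\Xi_m^2}$. In this case $m\le B^2(m/s_m)^2$.
- If $s_m=m^{1/(\nu+2)}$, then Lemma 3.1(b) gives $1/p_n\le Cs_m^\nu(1+\Xi_m)^\nu$. In this case $ms_m^\nu=(m/s_m)^2$.

Since $|I_m|\le m$, both cases give

$$P_m:=\mathbf 1_{\mathcal G_m\setminus\mathcal T_m}\sum_{n\in I_m}\frac1{p_n}\le C\epsilon^{-2}u_m^2\,e^{0.61\Xi_m^2}.$$

On $\mathcal G_m\setminus\mathcal T_m$, we have $\Xi_m>u_m/C_2-1$. Because $\frac23\cdot0.61<0.49$, (14) implies

$$\mathbb EP_m^{2/3}\le C\epsilon^{-4/3}u_m^{4/3}e^{-cu_m^2}.$$

The numbers $u_m$ grow by a factor of at least $\sqrt{1.01}$ from one block to the next. Therefore

$$\mathbb E\min\Big\{T,\sum_mP_m\Big\}\le T^{1/3}\sum_m\mathbb EP_m^{2/3}\le CT^{1/3}\epsilon^{-4/3}.$$

Adding the three groups,

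$$\mathbb EW_\epsilon\le C\big(\epsilon^{-2}+T^\theta\epsilon^{\theta-1}+T^{1/3}\epsilon^{-4/3}\big).$$

Using $W_\epsilon\le T$ for $\epsilon\le T^{-1/2}$, we conclude that

$$\int_0^B\mathbb EW_\epsilon\,d\epsilon\le C\sqrt T+CT^\theta. \tag{19}$$

**Combining the bounds.** A pull of arm $a$ that is not counted in $O_a$ is counted in $W_\epsilon$ for every $\epsilon\le\Delta_a/2$. With $\Delta_0=\sqrt{K\log K/T}$,

$$R_T\le T\Delta_0+\sum_{a:\Delta_a>\Delta_0}\Delta_a\,\mathbb EO_a+2\int_0^B\mathbb EW_\epsilon\,d\epsilon.$$

The function $z\mapsto z^{-1}\log(e+z^2)$ is decreasing. By (17), each summand is thus at most $C\Delta_0^{-1}\log K+CT^\theta$. Together with (19), this proves the theorem. ∎

### C.3 Proof of Theorem 3.3

On $\mathcal G_m$, the centered reward sums are $O(m^{1/2+\delta})=o(m)$. Also, $\Sigma/n$ concentrates exponentially at one. Lemma 3.1(c) therefore gives, for fixed $\epsilon>0$,

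$$\Pi_n(\tilde\mu>\mu+\epsilon)=(\tau+o(1))(n\epsilon)^{-\nu}, \tag{20}$$

uniformly on $\mathcal G_m$ and over $n\in I_m$.

For fixed $\epsilon\le B$, we have $\mathcal T_m=\mathcal G_m$ for all large $m$. Group (iii) above then involves only finitely many blocks, and (13) bounds their expected contribution by a constant. So, for both policies,

$$\mathbb EW_\epsilon=O\Big(1+\sum_{n=1}^Tn^{-\nu}\Big)=o(T^\theta), \tag{21}$$

because $1-\nu<\theta$. Fix a suboptimal arm $a$, with pull count $N_a(T)$, and a small $\eta>0$.

**Upper bound.** Fix a large $n_1$. Let $N'$ be the running count of pulls of $a$ made with $\tilde\mu_a>\mu^*-\eta$, at a sample size $n\ge n_1$ whose block satisfies $\mathcal G_m$. By (14) and (21), the other pulls number $o(T^\theta)$ in expectation.

Whenever $N'$ can increase, the current sample size is at least $n_1+N'$. By (20), for $n_1$ large enough, the conditional expected increase of $(n_1+N')^{\nu+1}$ in a round is at most

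$$(1+\eta)(\nu+1)\tau(\Delta_a-\eta)^{-\nu}.$$

Sum over rounds, apply Jensen's inequality, and let $\eta\downarrow0$. This gives

$$\limsup_{T\to\infty}T^{-\theta}\,\mathbb EN_a(T)\le\big((\nu+1)\tau\Delta_a^{-\nu}\big)^\theta.$$

**Lower bound.** Condition on the reward sequences. By Borel–Cantelli, almost surely $\mathcal G_m$ holds for every arm and all large $m$. By (15), each arm's draws converge in probability to its mean as $n\to\infty$, so their laws form a tight family.

Every draw also has support unbounded above. While an arm's sample size stays fixed, its selection probability is therefore bounded below. Hence every arm is pulled infinitely often.

By (15) and (20), after an almost surely finite stopping time, arm $a$ at sample size $n$ is selected with probability at least

$$\pi_n=(1-\eta)\,\tau\,\big(n(\Delta_a+\eta)\big)^{-\nu}.$$

Its subsequent waiting times are dominated by independent geometric variables with means $1/\pi_n$. Their sum up to sample size $n$ has variance $O(n^{2\nu+1})$ and mean asymptotic to

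$$\frac{n^{\nu+1}(\Delta_a+\eta)^\nu}{(1-\eta)(\nu+1)\tau}.$$

By Chebyshev's inequality, with probability tending to one,

$$N_a(T)\ge(1-\eta)\big((1-\eta)(\nu+1)\tau T(\Delta_a+\eta)^{-\nu}\big)^\theta.$$

Take expectations and let $\eta\downarrow0$ to match the upper bound. The theorem follows from $R_T=\sum_a\Delta_a\mathbb EN_a(T)$ and $1-\nu\theta=\theta$. ∎

## D Regret with contexts

In this section, constants may depend on the bandit, and $T$ is large. We use the following notation.

- $\ell=\log T$ and $b=\ell^{d+3}$.
- $L$ is a power of $\ell$ that may change from line to line. Its exponent depends only on $d$ and $\alpha$.
- An event is *negligible* if its probability is $O(T^{-10})$.
- Before the current round, arm $a$ has $n_a$ observations and design matrix $\Lambda_a=I+\sum_{i\le n_a}x_ix_i^\top$.

We need two results of Abbasi-Yadkori et al. [2011, Theorem 1 and Lemma 11]. Let the $x_i$ be predictable with $\|x_i\|\le1$, let the $\eta_i$ be conditionally centered and $R$-sub-Gaussian, and let $\Lambda_{(n)}=I+\sum_{i\le n}x_ix_i^\top$. With probability at least $1-e^{-u}$, for all $n$,

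$$\Big\|\sum_{i\le n}x_i\eta_i\Big\|^2_{\Lambda_{(n)}^{-1}}\le R^2\big(2u+d\log(1+n)\big). \tag{22}$$

Deterministically,

$$\sum_{i\le n}\|x_i\|^2_{\Lambda_{(i-1)}^{-1}}\le2d\log(1+n). \tag{23}$$

### D.1 The posterior under adaptive sampling

**Lemma D.1.** *For each $t\le T$, outside a set of histories of probability $O(T^{-5})$, every arm's draw can be written $\tilde w_a=w_a^\circ+\zeta_a$ so that, given the history:*

*(a) $\Pi(\|w_a^\circ-w_a^*\|_{\Lambda_a}>L)\le T^{-5}$.*

*(b) $\Pi(\|\zeta_a\|>u)\le L\,((n_a+1)u)^{-\nu}+T^{-5}$ for all $u>0$.*

*(c) $\Pi(A_t=a\mid x_t)\ge L^{-1}(n_a+1)^{-\nu}$ whenever $x_t\ne0$.*

*Proof.* Fix an arm and drop its index. Write $(w_i,\sigma_i)$ for the sampled parameters of the cluster containing observation $i$.

*Step 1: change of measure.* Outside a negligible event, all observations satisfy

$$|y_i|\le b/2,\qquad f_{G^*}(y_i\mid x_i)\ge T^{-12}. \tag{24}$$

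Lemma A.2 gives a mixture with $N\le C\ell^{d+1}$ atoms that is uniformly within $T^{-14}$ of $f_{G^*}$. Require the first $N$ atoms and stick-breaking fractions of $G$ to lie within $T^{-14}$ of those of this mixture. These $2N$ events are independent, and each has prior probability at least $T^{-C}$. On their intersection, $f_G\ge f_{G^*}-T^{-13}$ everywhere. Under (24), the marginal likelihood is therefore at least $e^{-C\ell^{d+2}}$ times the true likelihood.

Let $\bar{\mathbb P}$ be the law of the experiment in which this arm's mixing measure is drawn from the prior, with everything else unchanged. The factors for contexts, actions and other arms cancel in the likelihood ratio of histories. So, for any event $F$ determined by the history and the draw,

$$\mathbb P\big(F\text{ and (24)}\big)\le e^{C\ell^{d+2}}\,\bar{\mathbb P}(F).$$

Thus $F$ is negligible whenever $\bar{\mathbb P}(F)\le e^{-cb}$. Under $\bar{\mathbb P}$, the sampled parameters and the true latent parameters have the same joint law with the history. We may therefore compute $\bar{\mathbb P}(F)$ using the latter.

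*Step 2: the bulk of the sample.* Put $\chi_i=\mathbf 1\{\sigma_i\le b,\ \|w_i\|\le b^2\}$ and $\hat w=n^{-1}\sum_i\chi_iw_i$, with $\hat w=0$ if $n=0$. Under $\bar{\mathbb P}$, outside probability $e^{-cb}$, the following hold simultaneously for all $n\le T$.

- We have $J\le b$, since the number of clusters among $T$ latent draws is a sum of independent Bernoulli variables with mean $O(\ell)$.
- Every $\|w_i\|\le b\sigma_i$, since $w_i/\sigma_i\sim\mathcal N(0,I/\lambda)$.
- If at least $b$ indices have $\sigma_i>b$, then some $|y_i|>b/2$. Indeed, each such observation lies in $[-b/2,b/2]$ with conditional probability below $1/2$.
- We have $\|\sum_ix_i(\chi_iy_i-x_i^\top\hat w)\|_{\Lambda^{-1}}\le Cb^{5/2}$.

For the last item, condition on $G$ and let $g=\mathbb E[\chi_1w_1\mid G]$. The variables $\chi_iy_i-x_i^\top g$ are conditionally centered and $Cb^2$-sub-Gaussian, so (22) applies with $u=b$. Hoeffding's inequality and a union bound give $\|\hat w-g\|\le Cb^{5/2}/\sqrt n$. Finally, $\|(\Lambda-I)v\|_{\Lambda^{-1}}\le\sqrt{n+1}\,\|v\|$ for every $v$.

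By Step 1, these four statements and (24) hold under the true law outside a negligible event. In particular, at most $b$ indices have $\chi_i=0$. The true noise is uniformly sub-Gaussian, so by (22) we may also assume $\|\sum_ix_i(y_i-x_i^\top w^*)\|_{\Lambda^{-1}}\le b$.

Subtracting gives $\|(\Lambda-I)(\hat w-w^*)\|_{\Lambda^{-1}}\le Cb^{5/2}$. Since $\|\hat w\|\le b^2$, it follows that $\|\hat w-w^*\|_\Lambda\le L$.

*Step 3: the weights.* Write $E_k=\sum_{i\in k}e_i$, where the $e_i$ are independent standard exponentials for Exact TS and equal one for Predictive TS. Define

$$w^\circ=\Sigma^{-1}\sum_ie_i\chi_iw_i,\qquad\zeta=\tilde w-w^\circ.$$

Suppose $n\ge b$. Outside a negligible event, $\Sigma\ge n/2$, and $E_0$ and all $e_i$ are at most $b$. By Bernstein's inequality, we may also assume $\|\sum_ie_i(\chi_iw_i-\hat w)\|\le Cb^2\sqrt{nb}$. Then $\|w^\circ-\hat w\|\le L/\sqrt n$, and

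$$\|w^\circ-w^*\|_\Lambda\le L,\qquad\|\zeta\|\le\frac L{n+1}\Big(\max_i\sigma_i+\|M\|\Big). \tag{25}$$

For $n<b$, (25) follows directly from $\|w^\circ\|\le b^2$ and $\|\zeta\|\le b\max_i\sigma_i+\|M\|$.

By Markov's inequality, outside a set of histories of probability $O(T^{-5})$, all the excluded events together have conditional probability at most $T^{-5}$. Such histories satisfy (24), and (a) follows.

For (b), condition on a partition with $J\le b$. By (3) and (24), $\sigma_k^2\le Cb^2n_k/Q_k$, and $\mathbb E(n_k/Q_k)^{\nu/2}\le C$ uniformly in $n_k\ge1$. Thus $\max_k\sigma_k$ exceeds $u$ with probability at most $Lu^{-\nu}$. Combine this with (25) and Lemma A.1.

*Step 4: exploration.* By these bounds, there is a power $L_1$ of $\ell$ such that each of the following has conditional probability at least $1/2$:

- all other arms have $\|\tilde w\|\le L_1$;
- this arm has $\max_i\|w_i\|\le L_1$;
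- $\sum_ie_i\le2n$.

Let $x=x_t/\|x_t\|$. By Lemma A.1, with probability at least $c(L_1(n+1))^{-\nu}$ we have $E_0\ge\gamma$ and $x^\top M>L_1(1+4n/\gamma)$. These four events are independent. Together they imply $x^\top\tilde w>L_1$, so this arm is selected. This proves (c). ∎

### D.2 Proof of Theorem 3.4

All statements below hold for every $t\le T$, outside an event of probability $O(T^{-4})$. That event contributes $O(1)$ regret.

We use the following bound for adapted variables $U_s\in[0,1]$. With probability at least $1-e^{-u}$, for all $t$,

$$\sum_{s<t}U_s\ge\frac12\sum_{s<t}\mathbb E[U_s\mid\text{past}]-u. \tag{26}$$

It follows from $e^{-U}\le1-U/2$ and the maximal inequality for nonnegative supermartingales.

**Every arm is learned in every direction.** The small-ball condition, Chernoff's bound and a union bound over $T^{-2}$-nets give

$$\#\{s<t:|v^\top x_s|\le\epsilon\}\le C(t\epsilon+\ell)$$

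for all unit $v$ and all $\epsilon\in(0,1]$. Take $\epsilon=cn_a/t$. If $n_a\ge C'\ell$ for a large constant $C'$, at least half of the contexts of arm $a$ lie outside this slab. Hence

$$\lambda_{\min}(\Lambda_a)\ge c\,n_a^3/t^2\qquad\text{if }n_a\ge C'\ell. \tag{27}$$

Next apply (26) to $U_s=\mathbf 1\{A_s=a\}(v^\top x_s)^2$, with $u=C\ell$ and $v$ in the same net. The small-ball condition gives $\mathbb E(v^\top x_s)^2\ge c$. By Lemma D.1(c), for $t\ge2$,

$$\lambda_{\min}(\Lambda_a)\ge\frac t{L(n_a+1)^\nu}-C\ell. \tag{28}$$

Let $t\ge t_0:=T^{1/3}$. Use (27) when $n_a\ge t^{3/(3+\nu)}$, and (28) otherwise. Since $\nu<3/2$,

$$n_a+1\ge\lambda_{\min}(\Lambda_a)\ge L^{-1}t^{(3-2\nu)/(3+\nu)}-C\ell\ge T^c.$$

By Lemma D.1(a,b), for any fixed $\eta>0$ and large $T$, all draws are then within $\eta$ of their true values with conditional probability at least $1/2$.

**Optimal arms are learned at the parametric rate.** Group the arms with equal $w_a^*$. By the small-ball condition, distinct groups tie with probability zero. Call a group *active* if it is optimal with positive probability. There is $\eta>0$ such that each active group beats all others by more than $2\eta$ with probability at least $\eta$.

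From round $t_0$ on, each active group is therefore selected with conditional probability at least $\eta/2$. By (26) and (27), for $t\ge2t_0$ its most-pulled arm has $n_a\ge ct$ and $\lambda_{\min}(\Lambda_a)\ge ct$.

Let $a_t$ be that arm in the group that is optimal at $x_t$, and let $r_t=x_t^\top(w^*_{a_t}-w^*_{A_t})$. Since $x_t^\top\tilde w_{A_t}\ge x_t^\top\tilde w_{a_t}$, Lemma D.1(a) gives, for $t\ge2t_0$,

$$r_t\le\frac L{\sqrt t}+L\|x_t\|_{\Lambda_{A_t}^{-1}}+\|\zeta_{a_t}\|+\|\zeta_{A_t}\|. \tag{29}$$

**Counting errors by size.** Fix $\epsilon\in[1/T,C]$, and consider the rounds $t\ge2t_0$ with $r_t\in(\epsilon,2\epsilon]$. In each of them, some term of (29) exceeds $\epsilon/4$. Put $n_1=\epsilon^{-1}(T\epsilon)^\theta$.

- By (23), one of the first two terms exceeds $\epsilon/4$ in at most $L/\epsilon^2$ rounds.
- At most $Cn_1$ rounds have $n_{a_t}<n_1$ or $n_{A_t}<n_1$.
- In each remaining round, some arm with $n_a\ge n_1$ has $\|\zeta_a\|>\epsilon/4$. By Lemma D.1(b), the expected number of these rounds is at most $LT(n_1\epsilon)^{-\nu}+1\le Ln_1$.

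The rounds under consideration thus contribute at most $L/\epsilon+LT^\theta$ to the regret. They also contribute at most $CT\epsilon^2$, because the small-ball condition gives $\mathbb P(0<r_t\le2\epsilon)\le C\epsilon$. Their contribution is therefore at most

$$\min\{CT\epsilon^2,\ L/\epsilon\}+LT^\theta\le L\,(T^{1/3}+T^\theta).$$

Sum over the $O(\ell)$ values $\epsilon=2^j/T$. Rounds with $r_t\le1/T$ contribute at most one, and the first $2t_0$ rounds contribute $O(T^{1/3})$. Since $\theta>1/3$, we obtain $R_T\le LT^\theta$. ∎
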